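# MONOTONE STEPS IN ITERATIVE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity theorem of Spillers and Al-Banna is derived from a single Taylor expansion. The weight is taken to be positive, convex and homogeneous of degree one, and its square to have a continuous, positive definite Hessian away from the origin. A step from a feasible design then cannot increase the weight if this Hessian is constant, or if the gradient of the weight changes sufficiently little.

**Introduction.** This note concerns the conditions under which a cycle of analysis and redesign does not make a structure heavier. Spillers and Farrell [1] studied the question for a model of the truss. Spillers and Al-Banna extended the algorithm to convex, homogeneous weights in [2], and in [3] they stated that it is monotone in two cases: when the gradient of the weight changes little during the step, and when the Hessian of the squared weight is constant.

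The argument in [3], the only one for this theorem known to the writer, uses four lemmas and then a separate application of Schwarz's inequality for each case. Its first lemma is false in general, as an example in the last section shows, so that the first case needs a new proof in any event.

The proof below treats both cases by one identity. From [3] it retains only the idea of virtual work, which is verified in a line. It needs no energy estimates, no matrix inverse and no expansion in the gradient variables. It also shows that "sufficiently small" can be measured by a bound which is the same for all constraints, loads and iterates.

The underlying idea is not new. The algorithm is Newton's method for the squared weight, and Taylor's formula is the usual way to show that a Newton step descends [4, Secs. 9.5 and 10.2]. Böhning and Lindsay [5] obtain monotonicity from bounds on curvature. Closest to the present calculation is that of Karimireddy, Stich and Jaggi [6, Sec. 3], who assume that the Hessian at one point is bounded by a multiple of the Hessian at another. What is added here is that homogeneity turns the hypothesis of [3] into a bound of this kind. No result of these papers is assumed.

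**The design iteration.** In the notation of [3], where a tilde denotes the transpose, the problem is

$$\text{minimize } t(F) \quad \text{subject to} \quad \tilde N F = P. \tag{1}$$

The weight $t$ is convex, positively homogeneous of degree one, and positive for $F \ne 0$. The Hessian $H$ of $\varphi = t^2$ is continuous and positive definite for $F \neq 0$. (Continuity is not mentioned in [3]; the last section shows how to do without it.) The load $P$ is nonzero, since otherwise the algorithm stops at $F = 0$. With $t^{(n)} = t(F^{(n)})$, one step of the algorithm finds forces $F^{(n)}$ and multipliers $\delta^{(n)}$ such that

$$\tilde N F^{(n)} = P \quad \text{and} \quad H(F^{(n-1)})\,F^{(n)} = 2t^{(n-1)} N \delta^{(n)}. \tag{2}$$

As in [3], $F^{(n-1)}$ is feasible, which is automatic after the first step.

By homogeneity, $\nabla t$ and $H$ are constant along each ray from the origin, and

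$$\nabla \varphi(x) = H(x)\,x. \tag{3}$$

Below, $|\cdot|$ is Euclidean length, and $A \le B$ means that $B - A$ is positive semidefinite.

**Monotone convergence.** One lemma precedes the theorem. It concerns only the function $t$, and is not needed when $H$ is constant.

LEMMA. There is an $\eta > 0$, depending only on $t$, with the following property. If the segment from $x$ to $y$ misses the origin and $|\nabla t(y) - \nabla t(x)| \le \eta$, then $H(z) \le 2H(x)$ for every $z$ on the segment.

*Proof.* The surface $t = 1$ is compact, so there is a $\lambda > 0$ with $H \ge \lambda I$ on this surface, and hence on every ray. By uniform continuity near the surface, there is an $r > 0$ such that

$$H(z) \le H(x) + \lambda I \le 2H(x) \quad \text{whenever } t(x) = 1 \text{ and } |z - x| \le r. \tag{4}$$

Take $\eta = \lambda r/2$. Multiplying $x$ and $y$ by separate positive factors changes neither their gradients $\nabla t$ nor the rays met by the segment, which still misses the origin. We may therefore suppose that $t(x) = t(y) = 1$. Then $\nabla\varphi = 2\nabla t$ at both ends, and the mean value theorem gives

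$$\lambda |y - x|^2 \le (\tilde y - \tilde x)\big(\nabla\varphi(y) - \nabla\varphi(x)\big) \le 2\eta\,|y - x|.$$

Thus $|y - x| \le r$, and Eq. (4) applies. ∎

THEOREM. Under the assumptions of the preceding section, $t^{(n)} \le t^{(n-1)}$ if either 1) $|\nabla t(F^{(n)}) - \nabla t(F^{(n-1)})| \le \eta$ or 2) $H$ is constant.

*Proof.* Write $x = F^{(n-1)}$, $y = F^{(n)}$ and $d = y - x$. The segment from $x$ to $y$ is feasible, so it misses the origin. By Eq. (3), $\nabla\varphi(x) = H(x)(y - d)$. Taylor's formula therefore gives, for some $z$ on the segment,

$$\varphi(y) - \varphi(x) = \tilde d\,H(x)\,y - \tfrac12\,\tilde d\,\big(2H(x) - H(z)\big)\,d. \tag{5}$$

By Eq. (2) the first term on the right is $2t(x)\,\tilde d N \delta^{(n)}$, which vanishes because $\tilde N d = 0$. Moreover $H(z) \le 2H(x)$, by the lemma in case 1) and trivially in case 2). Hence $\varphi(y) \le \varphi(x)$. ∎

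**Some further considerations.** The proof is now complete. The following remarks concern its scope and its relation to [3].

*Less smoothness.* Suppose only that $\varphi$ is twice differentiable at $x = F^{(n-1)}$, with $A = H(x)$ positive definite, and that $\nabla t$ exists at $y = F^{(n)}$. Case 1) still holds, with a bound depending on $x$ as well as on $t$.

To see this, scale the problem so that $t(x) = 1$, and put $a = \nabla t(x)$ and $v = y/t(y)$. Consider any sequence of steps from $x$, with $N$ and $P$ allowed to vary, for which $\nabla t(y) \to a$. Euler's relation gives $\tilde v\,\nabla t(y) = 1$, so any limit point $w$ of $v$ satisfies $\tilde a w = t(w) = 1$. By convexity, $1 = \tilde a z \le t(z) \le 1$ on the segment from $x$ to $w$. Since $A$ is positive definite, this forces $w = x$. Thus $v \to x$.

As before $\tilde d A y = 0$, so $\tilde d A d = \tilde d A (v - x)$ and $d \to 0$. Finally,

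$$\varphi(y) - \varphi(x) = -\tfrac12\,\tilde d A d + o(|d|^2),$$

which is eventually nonpositive.

*An example.* Put $K(x) = 2t(x)H(x)^{-1}$. Lemma 1 of [3] asserts that

$$\tilde b\,K(x)\,b \le \tilde a\,K(x)\,a, \qquad a = \nabla t(x), \quad b = \nabla t(y), \tag{6}$$

for consecutive iterates with $|b - a|$ small. It is stated with $x$ the later iterate and applied with $x$ the earlier one, and it is conjectured there to hold without the smallness condition. Consider, however, the weight defined by

$$t^4 = F_1^4 + \tfrac12 F_1^2F_2^2 + F_2^4 = \big(F_1^2 + \tfrac14 F_2^2\big)^2 + \tfrac{15}{16}F_2^4. \tag{7}$$

For $F \ne 0$ the Hessian $\nabla^2(t^4)$ is positive definite, having positive trace and determinant $12F_1^4 + 141F_1^2F_2^2 + 12F_2^4$. Hence the set $t \le 1$ is convex, and so is $t$. Since $6t^2H = \nabla^2(t^4) + 8t^3\,\nabla^2 t$, the matrix $H$ is positive definite.

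At $x = (1,0)$ one has $a = (1,0)$ and $K = K(x) = \operatorname{diag}(1,4)$. If $y_2 \ne 0$, then Eq. (7), Euler's relation and Schwarz's inequality give

$$\tilde y K^{-1} y < t(y)^2 = (\tilde b y)^2 \le (\tilde b K b)(\tilde y K^{-1} y).$$

Thus $\tilde b K b > 1 = \tilde a K a$, however close $y$ is to $x$.

Up to positive factors, which do not affect Eq. (6), such pairs occur as consecutive iterates in either order. Indeed, for nearby vectors $u$ and $v$, the choice $N = H(u)v$, $P = \tilde N u$ sends $u$ to a positive multiple of $v$. Both that lemma and the conjecture are therefore false.

The same weight shows that the theorem needs some restriction such as 1) or 2). Under the constraint $2F_1 + F_2 = 2$, the step from $(1,0)$ leads to $(\tfrac12, 1)$, and $t^4$ rises from $1$ to $19/16$.

*Separable weights.* For $t = \sum_i t_i(F_i)$, a member-by-member variant is suggested at the end of [3]. With $H_i$ the Hessian of $t_i^2$, it replaces the second part of Eq. (2) by $H_i(x_i)\,y_i = 2t_i(x_i)(N\delta)_i$. Suppose that each $t_i$ satisfies the assumptions made on $t$, and that each $x_i \ne 0$. Suppose also that, for each $i$, either $H_i$ is constant or the pair $x_i, y_i$ satisfies the hypotheses of the lemma proved above. Then Eq. (5), applied to $t_i^2$, yields

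$$t_i(y_i) - t_i(x_i) \le \frac{t_i(y_i)^2 - t_i(x_i)^2}{2t_i(x_i)} \le \tilde d_i\,(N\delta)_i.$$

The first inequality is the elementary one familiar from Weiszfeld's method [7]. Summing over $i$ gives $t(y) - t(x) \le \tilde d N\delta = 0$, so such a step is also monotone.
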